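\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\lb}{\mathit{lb}}
\newcommand{\ub}{\mathit{ub}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\hi}[1]{\overline{#1}}

\title{Ideal mixed-integer formulations for the pairwise floor layout problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mixed-integer models of the floor layout problem (FLP) are assembled from formulations for two boxes. Huchette, Dey and Vielma gave an ideal two-box formulation when the widths are bounded only from below and the objective is left out. We give an explicit ideal formulation that also includes the upper bounds and the Manhattan distance variables, and uses no additional continuous variables. It applies to the unary and refined unary encodings in any dimension, and its size is optimal in the worst case. A special case proves their conjecture on the refined unary formulation for variable widths. Once area constraints are added, we show that finitely many polynomial inequalities in the original variables no longer suffice, and we give an ideal second-order-cone formulation that copies only the widths.
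\end{abstract}

\section{Introduction}

In the floor layout problem (FLP), $N$ axis-parallel boxes have to be arranged on a rectangular floor with disjoint interiors. Both the positions and the widths of the boxes are decisions. The widths obey lower bounds, upper bounds and area constraints, and the cost is a weighted sum of Manhattan distances between centers.

Mixed-integer programming (MIP) models of the FLP repeat a two-box formulation over all pairs, so one would like this building block to be ideal. Huchette, Dey and Vielma \cite[Theorem 5.1]{HDV} proved that their unary formulation is ideal for the substructure consisting of the floor, the non-overlap disjunction and the lower bounds. They conjectured the same for their refined unary formulation. For the upper bounds and the objective they found valid inequalities, but no complete description. We determine the convex hull for the whole two-box problem. Our contributions are as follows.

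\begin{enumerate}
\item \textbf{An ideal formulation with upper bounds and distances:} Theorem~\ref{thm:main} describes the convex hull of the non-overlap disjunction together with all linear constraints on two boxes, including those that linearize the objective. It holds for all data and for both encodings. It needs at most $34$ inequalities per direction for the unary encoding and $40$ for the refined one, and both numbers are attained.

\item \textbf{Consequences for existing formulations:} We prove Conjecture~1 of \cite{HDV} in its original setting of variable widths. Fravel and Hildebrand \cite{FH} proved the fixed-width version by computer. We also obtain ideal formulations with two binary variables and no additional continuous variable.

\item \textbf{The effect of the area constraints:} With these constraints, every ideal linear, second-order-cone or semidefinite formulation needs additional variables, under a mild condition on the data. We show that copies of the widths suffice, so that positions and distances never have to be copied.
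\end{enumerate}

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:tool} presents the construction, and Section~\ref{sec:main} uses it to obtain the main theorem and its consequences. Section~\ref{sec:area} treats the area constraints, Section~\ref{sec:N} considers more than two boxes, and Section~\ref{sec:end} concludes. The longer proofs are in the appendices.

\section{Literature review}\label{sec:lit}

Meller, Narayanan and Vance \cite{MNV} studied a MIP model of the FLP with four binary variables per pair and introduced the B2 and V2 inequalities for the distances. Sherali, Fraticelli and Meller \cite{SFM} added further inequalities and partial convex hull representations. Models with two binary variables per pair appear in \cite{CWEW,MCS}. Huchette, Dey and Vielma \cite{HDV} placed these models in the embedding framework of Vielma \cite{V18} and introduced the refined disjunction. The proposal to include upper bounds and distance variables in the embedding is also theirs.

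The closest later work is that of Fravel and Hildebrand \cite{FH}; see also \cite{FH26}. In \cite{FH} the widths are data and there are no distance variables, while clearances around the boxes are allowed. (We do not treat clearances.) For this model they give computer-aided proofs that the unary and refined unary formulations are ideal. They also show that the natural two-bit formulation is not ideal, and repair it with one additional continuous variable. Lee and Bernal Neira \cite{LB} apply a hull reformulation without variable copies to strip packing.

For general disjunctions, the standard ideal formulations copy every variable for every branch \cite{Balas,CS,JL}. Without copies, Qu and Lee \cite{QL} show that lifting the facets of the branches gives the hull in dimension two but not in dimension three, and that the facets of the hull can be enumerated in polynomial time in fixed dimension. Kis and Horv\'ath \cite{KH} use network flows to derive ideal formulations without copies, and our elimination of the widths can be read as a small flow feasibility argument of this kind. Vielma \cite{V19} studies embeddings of convex sets through their support functions, and observes that their hulls may have no description by polynomial inequalities.

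Two of our tools are standard: the description of a Minkowski sum through normal fans, and the sign-change obstruction to polynomial descriptions \cite{AR}. The step specific to the FLP is Proposition~\ref{prop:split}, which turns all conditions on positions and distances into simple bounds on widths.

\section{Preliminaries: Notation, states, and embeddings}\label{sec:prelim}

We place two boxes $i,j$ in $\prod_{s=1}^n[0,L^s]$, where $n\ge2$. The FLP is the case $n=2$, with directions $x$ and $y$. In direction $s$, box $p$ has center $c^s_p$ and width $\ell^s_p$, with given bounds $0<\lb^s_p\le \ub^s_p\le L^s$. A variable $d^s\ge|c^s_i-c^s_j|$ represents the distance in the objective. We write $\xi^s=(c^s_i,c^s_j,\ell^s_i,\ell^s_j,d^s)$.

We drop the superscript $s$ when working in one direction. The pair $(p,q)$ always ranges over $(i,j)$ and $(j,i)$. Define
\[
a_p=c_p-\tfrac12\ell_p,\qquad r_p=L-c_p-\tfrac12\ell_p,\qquad e_{pq}=a_q+r_p-L,\qquad g_{pq}=d+c_q-c_p .
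\]
Thus $a_p$ and $r_p$ are the distances from box $p$ to the two walls, and box $p$ precedes box $q$ exactly when $e_{pq}\ge0$. We also use the abbreviations
\[
S=\ell_i+\ell_j,\quad \Lambda=\lb_i+\lb_j,\quad U=\ub_i+\ub_j,\quad
\hi{\ub}_p=\min\{\ub_p,L-\lb_q\},\quad \hi U=\min\{U,L\}.
\]
The linear constraints in one direction define the set
\[
Q=\{\xi\in\mathbb R^5:\ a_p\ge0,\ r_p\ge0,\ g_{pq}\ge0,\ \lb_p\le\ell_p\le \ub_p\ \text{ for both }(p,q)\}.
\]

\subsection{Disjunctions and codes}

Each direction is in one of three \emph{states} $k\in\{ij,ji,0\}$, with feasible sets
\[
X^{pq}=\{\xi\in Q:e_{pq}\ge0\},\qquad
X^0=\begin{cases}Q&\text{in the \emph{plain} case},\\ \{\xi\in Q:e_{ij}\le0,\ e_{ji}\le0\}&\text{in the \emph{refined} case}.\end{cases}
\]
We put $\rho=0$ in the plain case and $\rho=1$ in the refined case.

A \emph{code} is a vector $h\in\{0,1\}^{2n}$ with $h^s_{ij}+h^s_{ji}\le1$ for all $s$. Its state $k_s(h)$ in direction $s$ is $pq$ if $h^s_{pq}=1$, and is $0$ if $h^s=0$. If $\Lambda^s>L^s$, the boxes cannot be separated in direction $s$, and we require every code to have $h^s=0$. For a nonempty set $C$ of codes, the \emph{embedding} is
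\[
E(C)=\bigcup_{h\in C}\{(\xi,z):\ z=h,\ \xi^s\in X^{k_s(h)}\text{ for all }s\}.
\]
The sets in this union are its \emph{branches}. Two cases matter most.
\begin{itemize}
\item The \emph{unary embedding} is plain, and $C$ consists of the codes that are unit vectors. Here $\conv C$ is given by $z\ge0$ and $\sum_s(z^s_{ij}+z^s_{ji})=1$.
\item The \emph{refined unary embedding} is refined, and $C$ consists of all nonzero codes. Here $\conv C$ is given by $z\ge0$, $z^s_{ij}+z^s_{ji}\le1$ for all $s$, and $\sum_s(z^s_{ij}+z^s_{ji})\ge1$. This system has laminar supports, so it is totally unimodular.
\end{itemize}
In both descriptions we add $z^s=0$ when $\Lambda^s>L^s$. For $n=2$ these are the embeddings of the disjunctions $D^4$ and $D^8$ of \cite{HDV}, with the constraints of the ground sets $Q^{ub}$ and $Q^{obj}$ imposed together.

We call a formulation \emph{ideal} if its continuous relaxation equals the convex hull of the embedding, or projects onto it when additional variables are present. The extreme points of this hull have binary $z$, and its points with binary $z$ are exactly the points of the embedding. A formulation is \emph{non-extended} if it has no additional variables.

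\section{Constructing convex hulls by splitting the widths}\label{sec:tool}

A point of the hull is an average of layouts. We first prescribe the widths of these layouts and ask which average positions and distances can occur.

Call a nonempty subset of the $(c_i,c_j)$-plane a \emph{hexagon} if it is defined by finite lower and upper bounds on $c_i$, $c_j$ and $c_j-c_i$. Degenerate shapes are allowed. For fixed widths and a fixed state, the feasible centers form a hexagon if there are any. For a hexagon $P$, let $\hat P=\{(c,d):c\in P,\ d\ge|c_i-c_j|\}$.

\begin{lemma}\label{lem:ten}
Let $P_h$ be finitely many hexagons and let $\lambda_h>0$. Then $(c,d)\in\sum_h\lambda_h\hat P_h$ if and only if $f(c,d)\ge\sum_h\lambda_h\min_{\hat P_h}f$ for each of the ten linear forms
\[
\pm c_i,\qquad \pm c_j,\qquad \pm(c_j-c_i),\qquad d\pm(c_j-c_i),\qquad d\pm(c_i+c_j).
\]
In particular, the first six inequalities describe $\sum_h\lambda_hP_h$.
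\end{lemma}

Fix a direction. A \emph{split} of $\ell=(\ell_i,\ell_j)$ is a finite family of \emph{pieces} $h$, each with a state $k(h)$, a weight $\lambda_h\ge0$ and a vector $w^h\in\mathbb R^2$, such that
\[
\sum_h\lambda_h=1,\qquad \sum_hw^h=\ell,\qquad \lambda_h\lb\le w^h\le\lambda_h\ub .
\]
Let $z_k$ and $w^k$ be the sums of $\lambda_h$ and $w^h$ over the pieces in state $k$. Write $|w|=w_i+w_j$ and $\mu=\sum_{k(h)=0}\min\{w^h_i,w^h_j\}$.

\begin{proposition}\label{prop:split}
Let $\xi=(c,\ell,d)$ and fix a split of $\ell$. There are points $\xi^h\in X^{k(h)}$ with widths $w^h/\lambda_h$, one for each piece of positive weight, such that $\xi=\sum_h\lambda_h\xi^h$, if and only if the following hold for both $(p,q)$:
\begin{subequations}\label{eq:split}
\begin{gather}
|w^h|\le L\lambda_h\qquad\text{whenever }k(h)\ne0,\label{s1}\\
w^{pq}_p\le a_q,\qquad w^{pq}_q\le r_p,\qquad |w^{pq}|\le g_{pq},\label{s2}\\
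a_q+r_p\ge Lz_{pq}+\rho\sum_{k(h)=0}\max\{0,L\lambda_h-|w^h|\},\label{s3}\\
d+c_i+c_j-S\ge w^{ij}_i+w^{ji}_j-\mu,\qquad d+2L-c_i-c_j-S\ge w^{ij}_j+w^{ji}_i-\mu.\label{s4}
\end{gather}
\end{subequations}
If exactly one piece has state $0$, then \eqref{s4} follows from \eqref{s2}.
\end{proposition}

With one piece per state, the unknown widths form a $2\times3$ table with row sums $\ell_i$ and $\ell_j$. By the proposition, the remaining conditions on the table only bound its entries and column sums. The table can therefore be eliminated in closed form.

\section{Ideal formulations for pairwise layouts}\label{sec:main}

\subsection{Unary and refined unary formulations}

In each direction, write $z_0=1-z_{ij}-z_{ji}$.

\begin{theorem}\label{thm:main}
Let $C$ be any nonempty set of codes. In the plain case, $\conv E(C)$ consists of the points $(\xi,z)$ with $z\in\conv C$ that satisfy, in every direction and for both $(p,q)$,
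\begin{subequations}\label{eq:main}
\begin{gather}
\ell_p\ge \lb_p,\qquad a_q\ge \lb_pz_{pq},\qquad r_p\ge \lb_qz_{pq},\label{f1}\\
a_q+r_p\ge Lz_{pq},\label{f2}\\
g_{pq}\ge\Lambda z_{pq},\label{f3}\\
\ell_p\le \ub_pz_0+\min\{\hi{\ub}_pz_{pq},\ a_q,\ g_{pq}-\lb_qz_{pq}\}+\min\{\hi{\ub}_pz_{qp},\ r_q,\ g_{qp}-\lb_qz_{qp}\},\label{f4}\\
S\le Uz_0+\sum_{(p,q)}\min\{\hi Uz_{pq},\ a_q+\ub_qz_{pq},\ r_p+\ub_pz_{pq},\ g_{pq}\}.\label{f5}
\end{gather}
\end{subequations}
In the refined case the same holds after adding
\begin{equation}\label{f6}
a_q+r_p+\sum_{t\in\{i,j\}}\min\{\ub_tz_0,\ \ell_t-\lb_t(1-z_0)\}\ge L(1-z_{qp}).
\end{equation}
In either case, requiring $z$ to be binary gives an ideal non-extended linear formulation of $E(C)$.
\end{theorem}

Every minimum is on the larger side of its inequality. Each line therefore stands for the linear inequalities obtained by choosing one term from each minimum. The unary formulation of \cite{HDV} consists of \eqref{f1} and \eqref{f2}. Since $C$ is arbitrary, the theorem also covers side constraints on the binary variables of the pair.

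\subsection{The number of inequalities}

Call a term of a minimum in \eqref{f4} or \eqref{f5} a \emph{wall term} of box $t$ if it contains $a_t$ or $r_t$, and a \emph{distance term} if it contains $g_{ij}$ or $g_{ji}$. In each direction, delete:
\begin{enumerate}
\item[(i)] the six inequalities that choose two wall terms;
\item[(ii)] the four that choose a distance term and a wall term of the box with the smaller upper bound (in a tie, pick either box);
\item[(iii)] in the refined case and for each $(p,q)$, the weaker of \eqref{f2} and the member $a_q+r_p\ge Lz_{pq}+(L-U)z_0$ of \eqref{f6}.
\end{enumerate}

\begin{proposition}\label{prop:size}
The deleted inequalities are redundant. There remain $34$ inequalities per direction in the plain case and $40$ in the refined case. Suppose that in every direction
\begin{equation}\label{eq:generic}
\max\{\ub_i+\lb_j,\ \ub_j+\lb_i\}<L<U\qquad\text{and}\qquad \ub_i\ne \ub_j .
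\end{equation}
Then, for the unary and the refined unary embedding, all remaining inequalities define distinct facets of the hull.
\end{proposition}

For example, \eqref{eq:generic} holds for $L=10$, $\lb=(1,1)$ and $\ub=(6,7)$. For such data, every ideal non-extended linear formulation needs $34n$, respectively $40n$, inequalities that involve the continuous variables.

Up to symmetry there are sixteen types of facets, listed in Table~\ref{tab:facets}. Types 9, 11, 12, 14 and 16 do not occur in \cite{HDV}, and types 7 and 8 strengthen two of the objective inequalities given there. The other types are known inequalities from \cite{HDV,MNV} or their mirror images.

\subsection{The conjecture on the refined disjunction}

Setting $\ub_p=L$ makes the upper bounds vacuous. Projecting out the distances then gives the setting of \cite[Conjecture 1]{HDV}.

\begin{corollary}\label{cor:conj}
Suppose that $\ub_i=\ub_j=L\ge\Lambda$ in every direction. After $d$ is projected out, the hull of the refined unary embedding is described by $z\in\conv C$, \eqref{f1}, \eqref{f2} and
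\begin{equation}\label{eq:ru}
c_q+\tfrac12\ell_q+Lz_{qp}\ge c_p-\tfrac12\ell_p+\Lambda(z_{ij}+z_{ji}).
\end{equation}
For $n=2$ this is the refined unary formulation of \cite{HDV}, which is therefore ideal.
\end{corollary}

The fixed-width result of \cite{FH}, without clearances, is the restriction to the face $\ell=\lb$. The assumption $\Lambda\le L$ is slightly weaker than the one in \cite[Theorem 5.1]{HDV}. It cannot be dropped unless one also fixes $z^s=0$ in the directions where it fails. Indeed, for $L=3$ and $\lb=(2,2)$, two centered boxes of width $2$ satisfy \eqref{f1}, \eqref{f2} and \eqref{eq:ru} with $z_{ij}=z_{ji}=1/4$, although only state $0$ is feasible.

\subsection{Binary formulations}

Let $n=2$ and suppose that all four unary branches are nonempty. Assign the vectors of $\{0,1\}^2$ to them in any order, and name their unary variables $u_{00},u_{10},u_{01},u_{11}$ accordingly. The two-bit embedding is the image of the unary one under $b=(u_{10}+u_{11},\,u_{01}+u_{11})$, so the same is true of the hulls. Substitute
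\[
u_{11}=t,\qquad u_{10}=b_1-t,\qquad u_{01}=b_2-t,\qquad u_{00}=1-b_1-b_2+t
\]
in $u\ge0$ and in the $68$ inequalities of Proposition~\ref{prop:size}. Each of these $72$ inequalities is either free of $t$, or bounds $t$ by an affine function of $(\xi,b)$. One Fourier--Motzkin step gives the following.

\begin{corollary}
An ideal non-extended formulation of the two-bit embedding consists of $b\in\{0,1\}^2$, the inequalities free of $t$, and the requirement that every lower bound on $t$ be at most every upper bound.
\end{corollary}

This covers the encodings behind both \cite{CWEW} and \cite{MCS}. The variable $t$ that we eliminate is the product $b_1b_2$ used in \cite{FH}.

\section{Adding the area constraints}\label{sec:area}

Let $K\subseteq\mathbb R^{2n}$ be a nonempty compact convex set of width vectors that respect the bounds, and let $E(C,K)=\{(\xi,z)\in E(C):\ell\in K\}$. The complete pairwise FLP has $n=2$, areas $\alpha_i,\alpha_j>0$, and
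\[
K^{\rm area}=\{\ell:\ \lb\le\ell\le \ub,\ \ \ell^x_p\ell^y_p\ge\alpha_p\text{ for }p=i,j\}.
\]
Theorem~\ref{thm:main} has no non-extended conic analogue for this set.

\begin{theorem}\label{thm:no}
Suppose that some $\bar\ell\in K^{\rm area}$ satisfies
\[
\bar\ell^x_i\bar\ell^y_i=\alpha_i,\qquad \lb^s_i<\bar\ell^s_i<\ub^s_i\quad(s=x,y),\qquad \bar\ell^x_i+\bar\ell^x_j<L^x .
\]
Then, for the unary and the refined unary embedding, $\conv E(C,K^{\rm area})$ is not the solution set of finitely many polynomial inequalities $P(\xi,z)\ge0$. In particular, there is no ideal non-extended formulation by finitely many linear, second-order-cone or linear matrix inequalities.
\end{theorem}

The hypothesis says that one box can change shape at constant area while fitting beside the other with room to spare. Additional variables are then unavoidable, but it is enough to copy the widths.

\begin{theorem}\label{thm:area}
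A point $(\xi,z)$ lies in $\conv E(C,K)$ if and only if there are $\lambda_h\ge0$ and $w^h\in\lambda_hK$, for $h\in C$, such that
\[
\sum_h\lambda_h=1,\qquad z=\sum_h\lambda_hh,\qquad \ell=\sum_hw^h,
\]
and \eqref{eq:split} holds in every direction $s$ for the pieces $(k_s(h),\lambda_h,w^{h,s})$.
\end{theorem}

For $K^{\rm area}$, the condition $w^h\in\lambda_hK$ consists of linear bounds and the rotated cones $w^{h,x}_pw^{h,y}_p\ge\alpha_p\lambda_h^2$. For our two embeddings with $n=2$, the sums over state $0$ in \eqref{eq:split} have at most two terms, so each such inequality expands into at most four linear ones. In the unary case $\lambda=z$. We thus obtain an ideal second-order-cone formulation of the complete pairwise FLP with $16$ additional variables, where copying all of $\xi$ as in \cite{CS} takes $40$.

\section{From two boxes to $N$ boxes}\label{sec:N}

Imposing Theorem~\ref{thm:main} or Theorem~\ref{thm:area} on every pair gives an $N$-box model of size $O(N^2)$ for $n=2$. Its relaxation satisfies every linear inequality that is valid for the corresponding embedding of a single pair.

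Known results rule out an ideal linear formulation of polynomial size for all $N$ boxes at once. Take $n=2$ and either of our two embeddings, omit the area constraints, and suppose that $\sum_p\lb^x_p\le L^x$. On the face where all $z^y$ vanish, the binary vectors $z^x$ are exactly the linear orders of the boxes. This face therefore projects onto the linear ordering polytope. The latter has a face isomorphic to the Boolean quadric polytope of order $\lfloor N/2\rfloor$ \cite{Mak}, and every linear extended formulation of that polytope has at least $1.5^{\lfloor N/2\rfloor}$ inequalities \cite{KW}.

\section{Conclusion}\label{sec:end}

We have described the convex hull of the two-box FLP with its upper bounds, its objective and its area constraints. Without the area constraints, the description is linear, non-extended and of optimal worst-case size. With them, conic formulations need additional variables, and copies of the widths suffice. We have not run computational experiments, so the effect of the new facets on solution times remains to be measured.

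\appendix

\section{Proof of Lemma~\ref{lem:ten}}

Necessity is clear. For sufficiency, note that each $\hat P_h$ is a pointed polyhedron in the coordinates $(c_i,c_j,d)$, with recession cone generated by $(0,0,1)$. Up to sign, its constraints have linear parts $c_i$, $c_j$, $c_j-c_i$ and $d\pm(c_j-c_i)$. Two independent ones are constant along any edge, bounded or not. Hence every edge is parallel to one of
\[
(0,0,1),\qquad(1,1,0),\qquad(1,0,\pm1),\qquad(0,1,\pm1).
\]
In the space of forms $f=\gamma_ic_i+\gamma_jc_j+\delta d$, the planes orthogonal to these vectors are $\delta=0$, $\gamma_i+\gamma_j=0$, $\gamma_i=\pm\delta$ and $\gamma_j=\pm\delta$. They divide the half-space $\delta\ge0$ into pointed three-dimensional cones. Each extreme ray of such a cone lies on two of the planes. If $\delta>0$, this forces $|\gamma_i|=|\gamma_j|=\delta$. If $\delta=0$, it forces one of $\gamma_i$, $\gamma_j$ and $\gamma_i+\gamma_j$ to vanish. So each cone is generated by some of the ten forms.

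A vertex of $\hat P_h$ minimizes $f$ if and only if $f$ does not decrease along any edge leaving it. For $f$ in the interior of one of the cones, this condition depends only on the cone. By continuity, a single vertex minimizes all forms in the closed cone. Therefore $f\mapsto\min_{\hat P_h}f$ is linear on each cone, and the ten inequalities imply
\[
f(c,d)\ge\sum_h\lambda_h\min_{\hat P_h}f\qquad\text{for every $f$ with }\delta\ge0 .
\]
Forms with $\delta<0$ are unbounded below on the polyhedron $\sum_h\lambda_h\hat P_h$. Thus no linear form separates $(c,d)$ from this polyhedron. The last assertion of the lemma follows by taking $d$ large. \qed

\section{Proof of Proposition~\ref{prop:split}}

Pieces of weight zero have $w^h=0$ and contribute nothing, so we discard them. Fix widths $v$ with $\lb\le v\le \ub$. State $0$ always has a layout with these widths, obtained by centering both boxes. State $pq$ has one if and only if $|v|\le L$. This accounts for \eqref{s1}, which we now assume.

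Over the layouts with widths $v$, we have the following minima.
\[
\begin{array}{l|ccc}
\text{function}&\text{state }pq&\text{state }qp&\text{state }0\\\hline
a_q&v_p&0&0\\
r_p&v_q&0&0\\
g_{pq}&|v|&0&0\\
a_q+r_p&L&0&\rho\max\{0,L-|v|\}\\
d+c_i+c_j-S&v_p&v_q&-\min\{v_i,v_j\}\\
d+2L-c_i-c_j-S&v_q&v_p&-\min\{v_i,v_j\}
\end{array}
\]
These values are lower bounds because of the identities
\begin{equation}\label{eq:id}
a_q=a_p+\ell_p+e_{pq},\qquad g_{pq}=g_{qp}+2e_{pq}+S,\qquad a_q+r_p=L+e_{pq}=L-S-e_{qp},
\end{equation}
the inequality $d+c_i+c_j\ge2\max\{c_i,c_j\}$, and their mirror images. To attain them, take $d=|c_i-c_j|$ and proceed as follows.
\begin{itemize}
\item For $g_{pq}$ in state $0$, center both boxes.
\item For $a_q+r_p$ in states $qp$ and $0$, take $a_q=0$ and let $r_p$ equal the entry.
\item In all other cases, push both boxes as far as the state allows toward one wall. Use the wall at $L$ in the second and sixth rows, and the wall at $0$ otherwise.
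\end{itemize}

Apply Lemma~\ref{lem:ten} to the hexagons of feasible centers for the states $k(h)$ and widths $w^h/\lambda_h$. Taken over both $(p,q)$, the functions in the table are the ten forms of the lemma plus affine functions of the widths. Since $\ell$ is the weighted average of the widths of the pieces, these affine terms contribute equally to both sides. The conditions of the lemma thus say that each function, evaluated at $\xi$, is at least the weighted average of its minima. These conditions are \eqref{s2}--\eqref{s4}.

Finally, suppose that exactly one piece has state $0$, and choose $(p,q)$ with $\mu=w^0_p$. By \eqref{s2} and $\ell_p=w^{pq}_p+w^{qp}_p+w^0_p$,
\begin{align*}
d+c_i+c_j-S&=g_{qp}+2a_q-\ell_p\ \ge\ |w^{qp}|+2w^{pq}_p-\ell_p=w^{pq}_p+w^{qp}_q-\mu,\\
d+2L-c_i-c_j-S&=g_{pq}+2r_q-\ell_p\ \ge\ |w^{pq}|+2w^{qp}_p-\ell_p=w^{pq}_q+w^{qp}_p-\mu .
\end{align*}
This is \eqref{s4}. \qed

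\section{Proof of Theorem~\ref{thm:main}}

\paragraph{One direction.}
Fix $z\in\conv C$ and a direction. Then $z_{ij},z_{ji},z_0\ge0$, and $\Lambda z_{pq}\le Lz_{pq}$ by our convention on codes. We show that the inequalities of the theorem are equivalent to
\begin{equation}\label{eq:slice}
\xi\in\sum_{k:\,z_k>0}z_kX^k .
\end{equation}
Let $\tau=0$ in the plain case, and $\tau=\max_{(p,q)}\{L(1-z_{qp})-a_q-r_p\}$ in the refined case. Define
\begin{align*}
W^{pq}&=\{w:\ z_{pq}\lb\le w\le z_{pq}\ub,\ \ w_p\le a_q,\ \ w_q\le r_p,\ \ |w|\le\min\{Lz_{pq},g_{pq}\}\},\\
W^0&=\{w:\ z_0\lb\le w\le z_0\ub,\ \ |w|\ge\tau\}.
\end{align*}
By Proposition~\ref{prop:split} with one piece per state, \eqref{eq:slice} holds if and only if \eqref{f2} holds and
\begin{equation}\label{eq:sum}
\ell\in W^{ij}+W^{ji}+W^0 .
\end{equation}

The set $W^{pq}$ is nonempty exactly when it contains $z_{pq}\lb$, that is, when \eqref{f3} and the last two inequalities of \eqref{f1} hold. The set $W^0$ is nonempty exactly when it contains $z_0\ub$, that is, when
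\begin{equation}\label{eq:t1}
\tau\le Uz_0 .
\end{equation}
Assume these conditions and \eqref{f2}. Changing the sign of $w_i$ turns the three sets into hexagons. By Lemma~\ref{lem:ten}, \eqref{eq:sum} holds if and only if each of $\ell_i$, $\ell_j$ and $S$ lies between the sum of the three corresponding minima and the sum of the three corresponding maxima.

On $W^0$ all three maxima are attained at $z_0\ub$. On $W^{pq}$ a coordinate is maximized with the other at its lower bound, and $|w|$ takes every value between $\Lambda z_{pq}$ and the smaller of its explicit bound and the sum of the coordinate bounds. Hence
\begin{align*}
\max w_p&=\min\{\hi{\ub}_pz_{pq},\ a_q,\ g_{pq}-\lb_qz_{pq}\},\\
\max w_q&=\min\{\hi{\ub}_qz_{pq},\ r_p,\ g_{pq}-\lb_pz_{pq}\},\\
\max|w|&=\min\bigl\{Lz_{pq},\ g_{pq},\ \min\{\ub_pz_{pq},a_q\}+\min\{\ub_qz_{pq},r_p\}\bigr\}.
\end{align*}
In the expansion of the last line, the term $a_q+r_p$ can be omitted by \eqref{f2}. The conditions from the maxima are therefore \eqref{f4} and \eqref{f5}.

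On $W^{pq}$ all three minima are attained at $z_{pq}\lb$. On $W^0$ we have
\[
\min w_p=\max\{\lb_pz_0,\ \tau-\ub_qz_0\},\qquad \min|w|=\max\{\Lambda z_0,\ \tau\}.
\]
The conditions from the minima are therefore $\ell\ge \lb$ together with
\begin{equation}\label{eq:t2}
\tau\le\ell_p-\lb_p(1-z_0)+\ub_qz_0\quad\text{for both }(p,q),\qquad \tau\le S-\Lambda(1-z_0).
\end{equation}
The four inequalities in \eqref{eq:t1} and \eqref{eq:t2} say that $\tau\le\sum_t\min\{\ub_tz_0,\ell_t-\lb_t(1-z_0)\}$. In the refined case this is \eqref{f6}. In the plain case it follows from $\ell\ge \lb$. This proves the equivalence.

\paragraph{Combining the directions.}
A point of $\conv E(C)$ has $z\in\conv C$. Grouping the terms of a convex combination by their state in direction $s$ gives \eqref{eq:slice}, because each $X^k$ is convex.

Conversely, let $z=\sum_h\lambda_hh$ be a convex combination of codes in $C$ with positive weights. Suppose that in each direction $\xi^s=\sum_{k:\,z^s_k>0}z^s_k\xi^{s,k}$ with $\xi^{s,k}\in X^k$. For each code $h$ in the combination, let $\xi^h$ have component $\xi^{s,k_s(h)}$ in direction $s$. Then $(\xi^h,h)\in E(C)$. The codes with state $k$ in direction $s$ have total weight $z^s_k$, so $\sum_h\lambda_h(\xi^h,h)=(\xi,z)$. \qed

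\section{Proof of Proposition~\ref{prop:size}}

The system is invariant under exchanging the boxes. It is also invariant under the reflection that exchanges $a_t$ with $r_t$, $g_{ij}$ with $g_{ji}$, and $z_{ij}$ with $z_{ji}$.

\subsection{Redundancy}

Choosing the first term of every minimum in \eqref{f4} and \eqref{f5} gives $\ell\le \ub$ and
\[
S\le Uz_0+L(1-z_0)\le L+\ub_pz_0 .
\]
Since $a_q+r_q=L-\ell_q$, the inequality $S\le L+\ub_pz_0$ is the member of \eqref{f4} with two wall terms. Adding $0\le \ub_q-\ell_q$ gives the member of \eqref{f5} that uses $a_q$ and $r_q$. A retained member of \eqref{f4} implies
\begin{equation}\label{eq:wall}
\ell_p\le a_q+\ub_p(1-z_{pq}).
\end{equation}
Summing this over both $(p,q)$ gives the member of \eqref{f5} that uses $a_i$ and $a_j$. Reflection gives the one that uses $r_i$ and $r_j$. This settles (i).

For (ii), let $\ub_q\le \ub_p$. The member of \eqref{f5} with two distance terms gives $2d\ge S-Uz_0\ge S-2\ub_pz_0$. Hence
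\[
a_q+g_{qp}=a_p+d+\tfrac12(\ell_p-\ell_q)\ge a_p+\ell_p-\ub_pz_0 .
\]
Inserting $a_p\ge \lb_qz_{qp}$ gives the member of \eqref{f4} that uses $a_q$ and $g_{qp}$. Inserting instead $a_p\ge\ell_q-\ub_q(1-z_{qp})$, from \eqref{eq:wall}, gives the corresponding member of \eqref{f5}. Reflection gives the other two.

The two inequalities in (iii) are comparable because $z_0\ge0$. Finally, \eqref{eq:main} expands into $6+2+2+18+16=44$ inequalities and \eqref{f6} into $8$. The deletions leave $44-10=34$ and $52-12=40$.

\subsection{Facets}

Assume \eqref{eq:generic}. Then $\lb_p<\ub_p=\hi{\ub}_p<L=\hi U$, each $X^k$ is full-dimensional, and \eqref{f2} is the inequality retained in (iii). Write each retained inequality as $f(\xi)\ge\beta(z)$ with $f$ and $\beta$ affine. Table~\ref{tab:facets} lists the functions $f$ up to symmetry. In rows 9 and 14 we have $\ub_p<\ub_q$. The symbols $\lo p$ and $\hi p$ stand for the slacks $\ell_p-\lb_p$ and $\ub_p-\ell_p$.

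\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.15}
$\begin{array}{r|l|c|l|l|l|l}
&f&\text{number}&\text{state }pq&\text{state }qp&\text{extra forms}&\text{state }0\\\hline
1&\ell_p&2&\lo p&\lo p&&\mathrm{I},\ \ell_p=\lb_p\\
2&a_q&4&a_p,e_{pq},\lo p&a_q&&\mathrm{II}\\
3&g_{pq}&2&e_{pq},g_{qp},\lo p,\lo q&g_{pq}&&\mathrm{I}\\
4&a_q+r_p&2&e_{pq}&a_q,r_p&&\mathrm{II},\ r_p=0\\\hline
5&-\ell_p&2&\hi p&\hi p&&\mathrm{II}\\
6&a_q-\ell_p&4&a_p,e_{pq}&a_q,\hi p&&\mathrm{II}\\
7&g_{pq}-\ell_p&4&e_{pq},g_{qp},\lo q&g_{pq},\hi p&&\mathrm{I},\ \ell_p=\ub_p\\
8&2d-\ell_p&2&e_{pq},g_{qp},\lo q&e_{qp},g_{pq},\lo q&\ell_q&\mathrm{I},\ \ell_p=\ub_p\\
9&a_q+g_{qp}-\ell_p&2&a_p,e_{pq},g_{qp}&a_q,e_{qp},g_{pq},\lo q&a_p&\mathrm{II},\ c_p\le c_q\\\hline
10&-S&1&a_p,e_{pq},r_q&a_q,e_{qp},r_p&c_q-c_p&\mathrm{II}\\
11&a_q-S&4&a_p,e_{pq},\hi q&a_q,e_{qp},r_p&a_p-\ell_q&\mathrm{II}\\
12&g_{pq}-S&2&e_{pq},g_{qp}&a_q,e_{qp},r_p,g_{pq}&e_{pq}&\mathrm{II},\ c_p\ge c_q\\
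13&2d-S&1&e_{pq},g_{qp}&e_{qp},g_{pq}&&\mathrm{I},\ \ell=\ub\\
14&a_q+g_{qp}-S&2&a_p,e_{pq},g_{qp},\hi q&a_q,e_{qp},g_{pq}&a_p-\ell_q&\mathrm{II},\ c_p\le c_q\\\hline
15&a_q+r_p+S&2&e_{pq},\lo p,\lo q&a_q,r_p,\lo p,\lo q&\ell_p,\ell_q&\mathrm{III}\\
16&a_q+r_p+\ell_p&4&e_{pq},\lo p&a_q,r_p,\lo p&\ell_p&\mathrm{III},\ \ell_q=\ub_q
\end{array}$
\caption{The facets in one direction. The four blocks come from \eqref{f1}--\eqref{f3}, \eqref{f4}, \eqref{f5} and \eqref{f6}.}
\label{tab:facets}
\end{table}

Fix a row, and let $F^k$ be the face of $X^k$ on which the inequality is tight. By \eqref{eq:id} and $2d=g_{pq}+g_{qp}$, its slack in state $pq$ is a positive combination of the quantities in the column for that state. So $F^{pq}$ is the face on which these quantities vanish, and likewise for $F^{qp}$.

No other constraint is tight on all of $F^{pq}$. To see this, describe $X^{pq}$ by the width bounds, the inequalities $a_p,e_{pq},r_q,g_{qp}\ge0$, and the equation $a_p+e_{pq}+r_q=L-S$. If $a_p,e_{pq},r_q$ are all listed, then no width bound is listed, and \eqref{eq:generic} provides widths strictly within their bounds with $S=L$. Otherwise at most one upper bound is listed, and \eqref{eq:generic} provides widths with $S<L$ that meet exactly the listed bounds. In both cases the unlisted quantities can be chosen positive. The same argument applies to $F^{qp}$.

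These two faces are therefore nonempty, and the linear forms constant on either face are spanned by the linear parts of its listed quantities. The intersection of the two spans is spanned by $f$ and the forms in the column ``extra forms''. This is read off in the basis $a_p,a_q,\ell_p,\ell_q,d$, in which, up to constants,
\[
r_p=-a_p-\ell_p,\qquad e_{pq}=a_q-a_p-\ell_p,\qquad g_{pq}=d+a_q-a_p+\tfrac12(\ell_q-\ell_p).
\]

The last column gives a nonempty subset of $F^0$. It refers to three families of layouts, all with $d=|c_i-c_j|$, which lie in $X^0$ in both the plain and the refined case:
\begin{itemize}
\item[I.] $c_i=c_j=L/2$, with arbitrary widths within the bounds;
\item[II.] $\ell=\ub$ and $a_q=0$, with arbitrary $c_p\in[\ub_p/2,\,L-\ub_p/2]$ (the boxes overlap since $U>L$);
\item[III.] $a_q=e_{qp}=0$, with arbitrary widths within the bounds such that $S\le L$.
\end{itemize}
On this subset, $\ell_q$ varies in row 8, both widths vary independently in row 15, and $\ell_p$ varies in row 16. In rows 9--12 and 14, $c_p$ varies while $c_q$ and the widths stay fixed; rows 9 and 14 use $\ub_p<\ub_q$ here. So no nonzero combination of the extra forms is constant on $F^0$. It follows that a linear form that is constant on each of the three faces is a multiple of the linear part of $f$.

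Now let $\Phi(\xi,z)$ be an affine function that vanishes at every point of $E(C)$ where the inequality is tight. In each branch these points form the product of some $F^k$ with full-dimensional sets in the other directions. Thus $\Phi$ does not involve the continuous variables of the other directions. All three states occur among the codes, so for some scalar $\theta$ the function $\Phi-\theta(f-\beta)$ depends only on $z$. It vanishes at every code, because every branch has a tight point. Hence $\Phi=\theta(f-\beta)$ on the hull. The slack $f-\beta$ is not identically zero there, so the inequality defines a facet.

The facets are distinct because the equations of the hull involve only $z$, and no two of the functions $f$ have linear parts that are positive multiples of each other. \qed

\section{Proof of Corollary~\ref{cor:conj}}

Increasing $d$ preserves all inequalities of Theorem~\ref{thm:main}. Projecting out $d$ therefore amounts to deleting \eqref{f3} and all distance terms. We show that what remains follows from \eqref{f1}, \eqref{f2} and \eqref{eq:ru}.

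Since $\ub_p=L$ and $\ell_p=L-a_p-r_p$, inequality \eqref{f4} becomes
\[
r_p+a_p\ge\max\{\lb_qz_{pq},\ Lz_{pq}-a_q\}+\max\{\lb_qz_{qp},\ Lz_{qp}-r_q\}.
\]
By \eqref{f1} and \eqref{f2}, $r_p$ is at least the first maximum and $a_p$ is at least the second. Each minimum in \eqref{f5} equals $Lz_{pq}$, so \eqref{f5} becomes $S\le L(1+z_0)$. This is the sum of the two inequalities \eqref{f2}.

In \eqref{f6}, all terms of the minima are nonnegative. A member that chooses a term $\ub_tz_0=Lz_0$ therefore follows from \eqref{f2}. The only other member is $a_q+r_p+S-\Lambda(1-z_0)\ge L(1-z_{qp})$, which is \eqref{eq:ru}. \qed

\section{Proof of Theorem~\ref{thm:no}}

Put $\omega=\bar\ell^x_i$ and $\omega'=\bar\ell^x_j$. Consider the plane, with coordinates $(t,\eta)$, given by
\begin{gather*}
z^x_{ij}=z^x_{ji}=\tfrac12,\qquad z^y=0,\qquad d^x=L^x,\qquad d^y=L^y,\qquad c^y_i=c^y_j=\tfrac12L^y,\\
\ell_j=\bar\ell_j,\qquad \ell^x_i=\omega,\qquad \ell^y_i=\eta,\qquad a^x_i=\tfrac12\omega',\qquad a^x_j=\tfrac12(\omega+t).
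\end{gather*}
Let $T$ be its intersection with the hull. For $|t|<\omega$, define
\[
\psi(t)=\frac{\alpha_i}{2}\Bigl(\frac1{\omega+t}+\frac1{\omega-t}\Bigr)=\frac{\alpha_i\omega}{\omega^2-t^2},
\]
which is strictly increasing in $|t|$. We claim that, in a neighborhood of $(0,\psi(0))$,
\begin{equation}\label{eq:T}
(t,\eta)\in T\iff\eta\ge\psi(\min\{t,0\}).
\end{equation}

Only two codes in $C$ have $h^y=0$, and the branches are convex. A point of $T$ is therefore the midpoint of two layouts, with states $ij$ and $ji$ in direction $x$. Let their values of $\ell^x_i$ be $\omega+\theta$ and $\omega-\theta$. We have $a^x_j\ge\omega+\theta$ in the first layout and $a^x_j\ge0$ in the second, so $\theta\le t$. The area constraints then give $\eta\ge\psi(\theta)\ge\psi(\min\{t,0\})$.

Conversely, let $\theta=\min\{t,0\}$ and suppose that $\varepsilon=\eta-\psi(\theta)\ge0$. Take the two layouts in which $(a^x_i,a^x_j,\ell^x_i,\ell^y_i)$ equals
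\[
\Bigl(0,\ \omega+t,\ \omega+\theta,\ \frac{\alpha_i}{\omega+\theta}+\varepsilon\Bigr)
\qquad\text{and}\qquad
\Bigl(\omega',\ 0,\ \omega-\theta,\ \frac{\alpha_i}{\omega-\theta}+\varepsilon\Bigr),
\]
and in which $\ell_j$, $c^y$ and $d$ are as in the plane. By the hypothesis on $\bar\ell$, both are feasible when $(t,\eta)$ is close to $(0,\psi(0))$. They have states $ij$ and $ji$ in direction $x$, and state $0$ in direction $y$. Their midpoint is the given point, which proves \eqref{eq:T}.

Suppose that finitely many polynomial inequalities describe the hull. Restrict them to the plane and discard those that vanish identically, so that $T=\{P_1\ge0,\dots,P_m\ge0\}$. In $\mathbb R(t)[\eta]$, factor
\[
P_\nu=(\eta-\psi(t))^{\kappa_\nu}R_\nu(t,\eta),\qquad\text{where }R_\nu(t,\psi(t))\not\equiv0 .
\]
For all but finitely many $t$, every $R_\nu$ is defined and nonzero at $(t,\psi(t))$.

Choose a small $t>0$ with this property. By \eqref{eq:T}, the point $(t,\psi(t))$ is interior to $T$. No $P_\nu$ can change sign there, so every $\kappa_\nu$ is even. Now choose a small $t<0$ with the same property. Each $P_\nu$ has the same sign just above and just below $(t,\psi(t))$. The points just above lie in $T$, and hence so do the points just below. This contradicts \eqref{eq:T}.

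The last assertion of the theorem follows because a second-order-cone constraint is equivalent to two polynomial inequalities, and a linear matrix inequality is equivalent to the nonnegativity of all principal minors. \qed

\section{Proof of Theorem~\ref{thm:area}}

The branches of $E(C,K)$ are convex, so a point of the hull can be written as $\sum_h\lambda_h(\xi^h,h)$ with at most one point from each branch. Put $w^h=\lambda_h\ell^h$, where $\ell^h$ is the width vector of $\xi^h$, and put $\lambda_h=0$ and $w^h=0$ for unused codes. Proposition~\ref{prop:split} gives \eqref{eq:split} in every direction.

Conversely, suppose that $\lambda$ and $w$ satisfy the stated conditions. In each direction $s$, Proposition~\ref{prop:split} provides points $\xi^{h,s}\in X^{k_s(h)}$, one for each $h$ with $\lambda_h>0$, that have widths $w^{h,s}/\lambda_h$ and weighted average $\xi^s$. The layout $\xi^h=(\xi^{h,s})_s$ has width vector $w^h/\lambda_h\in K$. Hence $(\xi^h,h)\in E(C,K)$, and $(\xi,z)=\sum_h\lambda_h(\xi^h,h)$. \qed

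\end{document}
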